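\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Convergence of Monte Carlo Regret Minimization in Bayesian Games: A Single-Path Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Li, Shen, and Ma plan the motion of an autonomous vehicle by solving a Bayesian game with a Monte Carlo algorithm, MCCFR-S. Their main theorem states that its output converges almost surely to Bayesian coarse correlated equilibrium. In this paper, we give a short proof that works directly from the update rule. The regret updates along one sampled path telescope to an unbiased estimate of the gain from a deviation. The sampling of types, paths, and plans therefore leaves a single error sum, which a second-moment calculation controls. The proof needs no counterfactual values, no induction on the game tree, and no regret or concentration theorem. Convergence is to the set of equilibria, as in the original argument, and a two-action example shows that convergence to a single point is false.
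\end{abstract}

\begin{IEEEkeywords}
Bayesian game, coarse correlated equilibrium, regret matching, outcome sampling, almost-sure convergence.
\end{IEEEkeywords}

\section{Introduction}

An autonomous vehicle has to act before it knows what the surrounding drivers intend to do. In~\cite{huang}, these intentions are treated as the private types of a multi-stage game, and both the decision and the trajectory are read from a Bayesian coarse correlated equilibrium (Bayes-CCE). The solver, MCCFR-S, repeatedly samples the types and a path through the game tree, updates the regrets on that path, and records a random joint plan. Its guarantee is~\cite[Theorem~1]{huang}, the almost-sure convergence of the empirical distribution of these plans.

The proof of that guarantee has one layer for each source of randomness. Sampled paths are handled by the regret theorem for Monte Carlo counterfactual regret minimization (MCCFR)~\cite{lanctot}, which rests in turn on the analysis of counterfactual regret minimization (CFR)~\cite{zinkevich}. Sampled plans are handled by a variance estimate, and sampled types by a convergence lemma for Bayesian games~\cite{hartline}. The simpler analysis of MCCFR in~\cite{farina} shortens this chain, but it still takes the CFR theorem as an input.

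In this paper, we compare the recorded plans directly with the regret table that the algorithm stores, so that no intermediate notion of regret is needed. The contributions are the following.
\begin{itemize}
\item We prove the convergence theorem from Pythagoras' theorem, the telescoping of a product, and one second moment. The proof covers every finite game with perfect recall, with any number of players, general-sum utilities, and possibly correlated types.
\item The same calculation proves that the value estimator of~\cite[Theorem~2]{huang} is consistent, without assuming that the empirical distribution has a limit.
\item We show that such a limit can fail to exist with probability one. Hence the theorem must be read as convergence to the equilibrium set.
\end{itemize}

\section{Related Works}

\subsection{Regret Minimization on Game Trees}

Regret matching is due to Hart and Mas-Colell~\cite{hart}, and its analysis follows Blackwell~\cite{blackwell}. Step~1 of our proof is their argument. In~\cite{zinkevich}, the regret of a player is bounded by a sum of local regrets through an induction on the tree. This decomposition is generalized in~\cite{laminar}, and in~\cite[Lemma~E.1]{bai} it is derived by switching from one strategy to another one layer at a time. The identity in our Step~2 is the form that this idea takes on a single path, where it reduces to algebra.

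\subsection{Sampling and Convergence to Equilibrium}

Outcome sampling is introduced in~\cite{lanctot}. In~\cite{farina}, it is viewed as CFR applied to an estimated gradient, and the difference between true and estimated regret is bounded as a martingale. This is the closest earlier work and the simplest analysis of MCCFR that we know, and we take the use of a martingale from it. The method is extended in~\cite{modelfree}, where the update is also written along one path. Recording sampled plans is proposed in~\cite{celli}, and learning with sampled types is treated in~\cite{hartline}. The passage through perfect squares in our Step~3 is Rajchman's classical proof of the strong law of large numbers~\cite[Section~5.1]{chung}.

\section{Problem Statement}

Consider a finite game tree with players $i\in\mathcal{N}$. At the root, chance draws a type vector $t$ from a common prior $p$ with marginals $p_i$. All later moves are made by the players. Each player knows its type, so every information set $I$ belongs to one pair $(i,t_i)$; our $I$ is the index $(i,t_i,I)$ of~\cite{huang}. The actions at $I$ form the set $A(I)$, and a \emph{move} is a pair $(I,a)$ with $a\in A(I)$. A leaf $z$ specifies a type vector and a path of moves. We write $p(z)$ for the prior probability of that type vector and $u_i(z)$ for the utility of player $i$.

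\begin{assumption}\label{as}
Every type has $p_i(t_i)>0$. The game has perfect recall: the sequence of earlier moves of the acting player is the same at all nodes of an information set. In particular, no path meets an information set twice.
\end{assumption}

Both conditions are implicit in~\cite{huang}. The proof there needs every type to be sampled infinitely often, and it invokes a theorem of~\cite{lanctot} on games with perfect recall.

A strategy profile $\sigma$ assigns a distribution $\sigma(\cdot|I)$ to each $I$. Let $\pi^\sigma(z)$ be the product of $\sigma(a|I)$ over the moves of $z$, and let $\pi^\sigma_{-i}(z)$ be this product with the moves of player $i$ left out. A joint \emph{plan} $s$ is a deterministic profile, and $\Sigma$ is the finite set of joint plans.

A \emph{deviation} is a triple $d=(i,t_i,s')$, where $s'$ selects an action $s'(I)$ at every information set of $(i,t_i)$. The profile $d(\sigma)$ follows $s'$ at these sets and $\sigma$ elsewhere. The gain from $d$ is
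\begin{equation}\label{gain}
g_d(\sigma)=\sum_z p(z)u_i(z)\big(\pi^{d(\sigma)}(z)-\pi^\sigma(z)\big).
\end{equation}

\begin{definition}(Bayes-CCE~\cite{hartline})\label{def}
A distribution $\psi\in\Delta(\Sigma)$ is a Bayes-CCE if $\E_{s\sim\psi}\,g_d(s)\le0$ for every deviation $d$.
\end{definition}

Leaves at which player $i$ has another type contribute zero to (\ref{gain}). Thus $g_d(s)/p_i(t_i)$ is the expected gain conditional on $t_i$, and Definition~\ref{def} agrees with~\cite[Definition~3]{huang}.

\section{Proposed Approach}

\subsection{The Solver}

Algorithm~\ref{alg} is~\cite[Algorithm~1]{huang} with the recursion written out. It stores a table $R^n$ with one entry for each move. We write $R^{n,+}$ for the entrywise positive part and $\|\cdot\|$ for the Euclidean norm of a whole table. The three procedures are as follows.

\textbf{RM}: the distribution $\sigma^n(\cdot|I)$ is proportional to $R^{n,+}(I,\cdot)$. If that vector is zero, the distribution is uniform, as is customary.

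\textbf{MCCFR}: fix an exploration rate $\epsilon\in(0,1]$. The types are drawn from $p$, and actions are drawn with probabilities $(1-\epsilon)\sigma^n(a|I)+\epsilon/|A(I)|$ until a leaf $z^n$ is reached. If $q^n(z)$ denotes the product of these action probabilities along $z$, then $z$ is drawn with probability $p(z)q^n(z)$. For each player $i$, list its moves on $z^n$ in order as $(I_1,a_1),\dots,(I_m,a_m)$, and put
\[
x_k=\sigma^n(a_k|I_k),\qquad W=\frac{u_i(z^n)\,\pi^{\sigma^n}_{-i}(z^n)}{q^n(z^n)}.
\]
The update is
\begin{equation}\label{update}
r^n(I_k,a)=W\big(\ind\{a=a_k\}-x_k\big)\,x_{k+1}\cdots x_m,
\end{equation}
and $r^n$ is zero at information sets off the path. To match (\ref{update}) with lines 22--31 of the original, note that the variables $c,w,x$ used there satisfy $cw=Wx_{k+1}\cdots x_m$ and $x=x_kc$ at $I_k$.

\textbf{Sample}: the plan $s^n$ is formed by drawing an action from $\sigma^n(\cdot|I)$ independently at every $I$.

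\begin{algorithm}[t]
\caption{MCCFR-S~\cite{huang}}\label{alg}
\begin{algorithmic}[1]
\State $R^0\gets0$, \ $\sigma^0\gets\textup{RM}(R^0)$
\For{$n=0$ to $M-1$}
\State $(z^n,r^n)\gets\textup{MCCFR}(\sigma^n)$
\State $R^{n+1}\gets R^n+r^n$, \ $\sigma^{n+1}\gets\textup{RM}(R^{n+1})$
\State $s^{n+1}\gets\textup{Sample}(\sigma^{n+1})$
\EndFor
\State \textbf{return} the empirical distribution $\psi^M$ of $s^1,\dots,s^M$
\end{algorithmic}
\end{algorithm}

The output $\psi^M$ is denoted $\phi/M$ in~\cite{huang}. Since $\epsilon>0$ and the tree is finite, all $q^n(z)$ are at least some constant $\delta>0$, as the original proof also requires. Hence $\|r^n\|\le C$ for a constant $C$ that depends only on the game and $\epsilon$.

\subsection{Convergence to Bayes-CCE}

\begin{theorem}\label{main}
Under Assumption~\ref{as}, almost surely every limit point of $(\psi^M)$ is a Bayes-CCE with common prior $p$, and the distance from $\psi^M$ to the set of Bayes-CCEs tends to zero.
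\end{theorem}

\begin{proof}
\emph{Step 1: the table grows slowly.}
The factor $\ind\{a=a_k\}-x_k$ in (\ref{update}) has mean zero when $a\sim\sigma^n(\cdot|I_k)$, and $R^{n,+}(I_k,\cdot)$ is a multiple of $\sigma^n(\cdot|I_k)$. Hence $r^n$ is orthogonal to $R^{n,+}$. Since $R^{n+1,+}\le|R^{n,+}+r^n|$ entrywise, we get $\|R^{n+1,+}\|^2\le\|R^{n,+}\|^2+C^2$. Thus, on every run,
\begin{equation}\label{table}
R^n(I,a)\le C\sqrt n\quad\text{for all }n,I,a.
\end{equation}

\emph{Step 2: the updates telescope.}
Fix a deviation $d=(i,t_i,s')$. Let $\mathcal{J}$ consist of the information sets of $(i,t_i)$ at which all earlier moves of player $i$ agree with $s'$. This is well defined by perfect recall. Define the linear function
\[
L(R)=\sum_{I\in\mathcal{J}}R(I,s'(I)).
\]
Suppose that player $i$ has type $t_i$ at $z^n$, and put $y_k=\ind\{s'(I_k)=a_k\}$. Then $\ind\{I_k\in\mathcal{J}\}=y_1\cdots y_{k-1}$, so (\ref{update}) gives
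\begin{equation}\label{tele}
\begin{aligned}
L(r^n)&=W\sum_{k=1}^m y_1\cdots y_{k-1}(y_k-x_k)x_{k+1}\cdots x_m\\
&=W(y_1\cdots y_m-x_1\cdots x_m)\\
&=\frac{u_i(z^n)}{q^n(z^n)}\big(\pi^{d(\sigma^n)}(z^n)-\pi^{\sigma^n}(z^n)\big).
\end{aligned}
\end{equation}
If player $i$ has another type, then $L(r^n)$ and the last line are both zero.

\emph{Step 3: the error averages out.}
The draws occur in the order $z^0,s^1,z^1,s^2,\dots$. For $n\ge1$, let $\F_n$ be generated by the draws before $s^n$. It determines $\sigma^n$, from which both $s^n$ and $z^n$ are generated. We have
\begin{equation}\label{means}
\E[L(r^n)\mid\F_n]=g_d(\sigma^n)=\E[g_d(s^n)\mid\F_n].
\end{equation}
The first equality is (\ref{tele}) averaged with the weights $p(z)q^n(z)$. The second holds term by term in (\ref{gain}), because the factors of each path product belong to distinct information sets, and these are sampled independently.

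The errors $\xi_n=g_d(s^n)-L(r^n)$ are bounded in absolute value by a constant $B$. Each $\xi_n$ is $\F_{n+1}$-measurable and has mean zero given $\F_n$, so $\E[\xi_j\xi_n]=0$ for $j<n$. Therefore $S_M=\xi_1+\dots+\xi_M$ satisfies $\E S_M^2\le B^2M$, and
\[
\E\sum_{k\ge1}\big(S_{k^2}/k^2\big)^2\le B^2\sum_{k\ge1}k^{-2}<\infty.
\]
It follows that $S_{k^2}/k^2\to0$ almost surely. Since $|S_M-S_{k^2}|\le2kB$ for $k^2\le M<(k+1)^2$, also $S_M/M\to0$ almost surely.

Now sum $g_d(s^n)=L(r^n)+\xi_n$ over $1\le n\le M$. By (\ref{table}) and $\|R^1\|\le C$,
\begin{equation}\label{final}
\begin{aligned}
\E_{s\sim\psi^M}\,g_d(s)&=\frac{L(R^{M+1})-L(R^1)+S_M}{M}\\
&\le\frac{3C|\mathcal{J}|}{\sqrt M}+\frac{S_M}{M}.
\end{aligned}
\end{equation}
Almost surely, the last line tends to zero for each of the finitely many deviations. Every limit point of $(\psi^M)$ then satisfies Definition~\ref{def}. The claim about the distance follows because $\Delta(\Sigma)$ is compact.
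\end{proof}

\begin{remark}
For each deviation and each $\alpha\in(0,1)$, Chebyshev's inequality bounds (\ref{final}) by $(3C|\mathcal{J}|+B/\sqrt\alpha)/\sqrt M$ with probability at least $1-\alpha$. The square-root rate in the original proof is therefore retained.
\end{remark}

\subsection{Value Estimation for Decision Selection}

The planner of~\cite{huang} chooses an intention by comparing estimated values of types. Fix $(i,t_i)$, and let $e(z)$ indicate that player $i$ has type $t_i$ at $z$. Put
\[
v(\sigma)=\sum_z p(z)e(z)u_i(z)\pi^\sigma(z),
\]
so that the value of this type under $\psi$ is $V(\psi)=\E_{s\sim\psi}\,v(s)/p_i(t_i)$. Once the type has been drawn, the estimator of~\cite{huang} is
\[
\hat V^M=\frac{\sum_{n<M}\hat v_n}{\sum_{n<M}e(z^n)},\quad
\hat v_n=\frac{e(z^n)u_i(z^n)\pi^{\sigma^n}(z^n)}{q^n(z^n)}.
\]

\begin{theorem}\label{value}
Under Assumption~\ref{as}, $\hat V^M-V(\psi^M)\to0$ almost surely. In particular, $\hat V^M\to V(\psi)$ almost surely on the event that $\psi^M\to\psi$.
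\end{theorem}

\begin{proof}
As in (\ref{means}), both $\hat v_n$ and $v(s^n)$ have mean $v(\sigma^n)$ given $\F_n$. Hence $\hat v_n-v(s^n)$ and $e(z^n)-p_i(t_i)$ are bounded, $\F_{n+1}$-measurable, and of mean zero given $\F_n$. By the calculation in Step~3, their averages tend to zero almost surely. Shifting the range of summation by one changes a sum by $O(1)$. After division by $M$, the numerator of $\hat V^M$ is therefore $p_i(t_i)V(\psi^M)+o(1)$ and the denominator is $p_i(t_i)+o(1)$. The claim follows since $V$ is bounded.
\end{proof}

\section{Case Study and Comparison}

\subsection{Case Study: Two Maneuvers of Equal Cost}

The statement in~\cite{huang} speaks of convergence to ``a'' Bayes-CCE. Its proof ends with~\cite[Lemma~10]{hartline}, which concerns limits of subsequences, so its conclusion is that of Theorem~\ref{main}. The following example shows that the stronger reading, with a single limit, is false. It plays no part in the proofs above.

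\begin{theorem}\label{counter}
Consider one player with one type and a single choice between actions $1$ and $2$, both of utility $-1$. For every $\epsilon\in(0,1]$, almost surely
\[
\liminf_{M\to\infty}\psi^M(1)\le\tfrac13,\qquad
\limsup_{M\to\infty}\psi^M(1)\ge\tfrac23.
\]
\end{theorem}

\begin{proof}
The table $R^1$ is $(1,-1)$ or $(-1,1)$. Step~1 gives $\langle R^{n,+},R^{n+1}\rangle=\|R^{n,+}\|^2$, so by induction $R^n$ has a positive entry for every $n\ge1$. Let $Y_n=R^n(1)-R^n(2)$. If $Y_n>C\sqrt n$, then $R^n(2)<0$ by (\ref{table}), so $R^n(1)>0$ and $s^n=1$.

By (\ref{update}), the increment $Y_{n+1}-Y_n$ equals $-1/q^n(1)$ with probability $q^n(1)$ and $1/q^n(2)$ with probability $q^n(2)$. Thus $Y$ is a martingale whose increments have absolute value in $[1,2/\epsilon]$. We use the law of the iterated logarithm of~\cite{stout}: if a martingale $Y$ has uniformly bounded increments and the sum $Q_n$ of the first $n$ conditional variances diverges almost surely, then $\limsup_n Y_n/\sqrt{2Q_n\log\log Q_n}=1$ almost surely. Here $Q_n\ge n$, so for each integer $K\ge1$ the stopping time
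\[
\tau=\tau_K=\min\{n\ge K: Y_n\ge(K+2C)\sqrt n\}
\]
is almost surely finite. Kolmogorov's maximal inequality for martingales, applied conditionally on the past at $\tau$, gives
\[
\Pr\Big(\max_{\tau\le n\le3\tau}|Y_n-Y_\tau|\ge K\sqrt\tau\Big)\le\frac{8}{\epsilon^2K^2}.
\]
These bounds are summable in $K$. By the Borel--Cantelli lemma, almost surely for all large $K$ we have $Y_n>2C\sqrt\tau>C\sqrt n$ throughout $\tau\le n\le3\tau$. Then $\psi^{3\tau}(1)\ge2/3$, and $\tau\ge K$ yields the second claim. Exchanging the actions yields the first.
\end{proof}

In this game the hypothesis of~\cite[Theorem~2]{huang} fails almost surely, while Theorem~\ref{value} still applies.

\subsection{Comparison}

Table~\ref{cmp} compares our proof with the original and with a baseline, which is the shortest route that we can assemble from earlier results. The baseline treats the types as a chance move and applies~\cite[Proposition~1]{farina}. It must pass to sequence-form strategies, identify the update with CFR run on an unbiased gradient estimate, and invoke the CFR theorem. It then needs one concentration bound for the paths and another for the recorded plans.

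Two observations remove this work. First, the identity (\ref{tele}) supplies both the regret decomposition and the unbiasedness, without defining the value of any subtree. Second, each plan is paired with the path drawn \emph{after} it. The two come from the same strategy, so all three kinds of sampling enter through the one difference $\xi_n$.

\begin{table*}[t]
\centering
\caption{Ingredients of three proofs of the convergence theorem}\label{cmp}
\begin{tabular}{llll}
\hline
Task & Original~\cite{huang} & Baseline from~\cite{farina} & Proposed\\ \hline
Bound local regrets & Within~\cite[Theorem~5]{lanctot} & Within the CFR theorem~\cite{zinkevich} & Pythagoras (Step 1)\\
Pass to whole deviations & Within~\cite[Theorem~5]{lanctot} & Within the CFR theorem~\cite{zinkevich} & Identity (\ref{tele})\\
Show unbiasedness & Sampled counterfactual values & Sequence-form gradient estimator & The same identity\\
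Control sampled paths & Within~\cite[Theorem~5]{lanctot} & Azuma--Hoeffding inequality & $\E S_M^2\le B^2M$\\
Control sampled plans & Separate variance estimate & Second concentration bound & The same bound\\
Control sampled types & \cite[Lemma~10]{hartline} & Together with the paths & The same bound\\ \hline
\end{tabular}
\end{table*}

\section{Conclusion}

In this paper, we have proved the almost-sure convergence of MCCFR-S to the set of Bayes-CCEs directly from its update rule. The total gain from a deviation equals a fixed sum of entries of the regret table, up to a bounded initial term and a sum of bounded orthogonal errors. Regret matching keeps the entries below a multiple of $\sqrt M$, and the errors average to zero. The same calculation justifies the value estimates used for decision selection, even in games where the empirical distribution has no limit.

\end{document}
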